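\documentclass{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}

\title{How smooth is the tail index of Stochastic Gradient Descent?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\Cf}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hol}{\mathfrak{h}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\sk}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\maketitle

\begin{abstract}
For linear regression, Stochastic Gradient Descent (SGD) is an affine stochastic recursion whose stationary law has a tail index $\alpha$. Damek and Mentemeier proved that for rotation invariant data, $\alpha$ is a decreasing $\Cf^1$ function of the step size as long as $\alpha>1$. We show that on a finite data set the order of smoothness of this function is governed by its value. It is of class $\Cf^r$ for every $r<\alpha$. Under an ellipticity condition, this is optimal at every step size at which a mini-batch update is singular and nonzero. If $\alpha<1$ there, then $\alpha$ is nowhere monotone on intervals accumulating at that step size. Moreover, for all weight decays outside a set of Hausdorff dimension zero, $\alpha$ is not $\Cf^\infty$ on any interval of elliptic step sizes. The results hold in every dimension $d\ge2$ and for every batch size, and they apply to large Gaussian samples. With fresh Gaussian data, in contrast, $\alpha$ is analytic and decreasing on the entire stable range.
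\end{abstract}

\section{Introduction}

\subsubsection*{Stochastic Gradient Descent on a finite data set}

Let $(a_1,y_1),\dots,(a_n,y_n)\in\R^d\times\R$ be fixed observations, $d\ge2$. We fit them by minimizing the average of the losses
$$\tfrac12(a_i^\top x-y_i)^2+\tfrac\lambda2|x|^2 .$$
The number $\lambda\ge0$ is the {\em weight decay}, and $\lambda=0$ gives ordinary least squares. In each step, SGD with step size $\eta$ draws indices $i_1,\dots,i_b$ uniformly with replacement and moves against the gradient averaged over this batch. Its iterates satisfy $X_N=A_NX_{N-1}+B_N$, where $(A_N,B_N)$ are independent copies of
\begin{equation}\label{eq:AB}
A=(1-\eta\lambda)\Id-\frac\eta b\sum_{l=1}^b a_{i_l}a_{i_l}^\top,\qquad B=\frac\eta b\sum_{l=1}^b y_{i_l}a_{i_l}.
\end{equation}
These coefficients are bounded. Nevertheless, if the recursion is stable and some batches expand, then the theory of Kesten \cite{Kesten} and of Guivarc'h and Le Page \cite{GLP} gives $\P(|R|>t)\sim Ct^{-\alpha}$ for the stationary solution $R$. This mechanism was proposed in \cite{GSZ,HM} to explain the heavy tails observed in training. A central question in that literature is how the {\em tail index} $\alpha$ responds to a change of the step size.

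G\"urb\"uzbalaban et al.\ \cite{GSZ} studied this question for fresh standard Gaussian data. Damek and Mentemeier \cite[Theorem 3.8]{DM} treated rotation invariant laws and proved that $\alpha$ is strictly decreasing and $\Cf^1$ while $\alpha>1$. They leave the range $\alpha<1$ open \cite[Remark 3.10]{DM}. They also point out that the tail theorem covers finite data sets. However, their analysis of $\alpha$ rests on a one-step formula which is not available there. For finite data, there are comparisons with the fresh-data law \cite{PDS} and bounds on the tail index of a diffusion approximation \cite{JK}.

\subsubsection*{Summary of results}

We show that the threshold $\alpha=1$ for differentiability is genuine, and that it belongs to a whole scale of thresholds. The tail index is locally of class $\Cf^r$ for every $r<\alpha$, see Theorem \ref{th:lower}. At {\em resonant} step sizes, such as $\eta=|a_i|^{-2}$ when $\lambda=0$, it is of class $\Cf^r$ for no $r>\alpha$. If $\alpha<1$, then monotonicity fails as well, see Theorem \ref{th:sharp}. Singularities are not confined to the resonances: for nearly every weight decay, $\alpha$ is nowhere $\Cf^\infty$, see Theorem \ref{th:nowhere}. The last two theorems require that certain products of the update matrices have non-real eigenvalues. Large samples from any positive density have this property. For Gaussian data we obtain a comparison between fresh and reused samples which also settles the range $\alpha\le1$ for the step size dependence in the model of \cite{GSZ}, see Theorem \ref{th:gauss} and Corollary \ref{cor:sample}.

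These are statements about the growth rate $k(s)$ of the $s$-th moment of a random matrix product, as a function of the matrices. This function is known to be continuous \cite{FS}, and it is analytic in $s$ under irreducibility and proximality \cite{GLP,Haut}. For planar matrices which strictly preserve a cone, the closely related affinity dimension is analytic in the matrices \cite{JM}. The earlier negative results closest to ours concern the Lyapunov exponent of $2\times2$ matrices. It is H\"older continuous \cite{LePage}, and an argument of Halperin, made rigorous by Simon and Taylor \cite{ST}, bounds its H\"older exponent from above. Bezerra and Duarte \cite{BD} identified heteroclinic tangencies as the general obstruction, and we take this idea from them. Their bound gives information when it is smaller than one. Outside that regime, the Lyapunov exponent can have many derivatives \cite{Bourgain}.

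Three further arguments are needed here. A one-sided estimate for $|f|^s$, with $f$ analytic, prevents cancellation between singularities of arbitrarily high order. A cascade of rank reductions turns one singular matrix into nearly rank-one products in any dimension. Finally, subharmonicity in the weight decay carries a singularity from parameters where it can be detected to parameters where the first estimate does not see it.

Section \ref{sect:prelim} contains the assumptions and the results that we quote. The theorems are stated in Section \ref{sect:results} and proved in Sections \ref{sect:lower}--\ref{sect:models}.

\section{Assumptions, Notation and Preliminaries}\label{sect:prelim}

We write $|\cdot|$ for the Euclidean norm, $\norm\cdot$ for the operator norm and $\wedge^q$ for exterior powers. The moduli of the eigenvalues of a matrix are $\ell_1\ge\dots\ge\ell_d$, and the matrix is {\em proximal} if $\ell_1>\ell_2$. Constants $c,C>0$ and $\theta\in(0,1)$ may change from line to line. Intervals have nonempty interior.

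A function is of class $\Cf^r$ if it has continuous derivatives up to order $\lfloor r\rfloor$, the last ones being H\"older of order $r-\lfloor r\rfloor$. The {\em pointwise H\"older exponent} $\hol(f,\xi_0)$ is the supremum of all $\sigma$ such that $f(\xi_0+t)=Q(t)+O(|t|^\sigma)$ for some polynomial $Q$. If $f$ is $\Cf^r$ near $\xi_0$, then $\hol(f,\xi_0)\ge r$.

\subsubsection*{The Setup}

Our standing assumption is
\begin{equation}\label{Data}\tag{Data}
\begin{gathered}
\text{$a_1,\dots,a_n$ span $\R^d$ and do not split into two nonempty mutually}\\
\text{orthogonal families, and $|a_1|>|a_i|$ for $i\ge2$.}
\end{gathered}
\end{equation}
We take $\eta\lambda<1$ and put $\xi=\eta/(1-\eta\lambda)$. This change of variable is analytic, with positive derivative, and $\xi=\eta$ if $\lambda=0$. We therefore call $\xi$ the step size from now on.

A batch $j=(i_1,\dots,i_b)$ is called a {\em letter}. It has probability $p=n^{-b}$, and we set
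$$H_j=\frac1b\sum_{l=1}^b a_{i_l}a_{i_l}^\top,\qquad M_j(\xi)=\Id-\xi H_j .$$
The matrix $A$ in \eqref{eq:AB} is then $(1+\lambda\xi)^{-1}M_j(\xi)$. For a word $w=j_1\dots j_N$ of length $|w|=N\ge0$, let $M_w=M_{j_1}\cdots M_{j_N}$. Its transpose is the matrix of the reversed word. Let $\Pi_N$ be the matrix of a uniformly chosen word of length $N$, and for $s>0$ define
$$k(\xi,s)=\inf_N\big(\E\norm{\Pi_N(\xi)}^s\big)^{1/N},\qquad
\gamma(\xi)=\inf_N\frac1N\E\log\norm{\Pi_N(\xi)}=\inf_{s>0}\frac{\log k(\xi,s)}s .$$
The infima over $N$ are also limits.

Put $e=a_1/|a_1|$, $\xi_*=2/|a_1|^2$ and $\mu(\xi)=\xi|a_1|^2-1$. If $0<\xi\le\xi_*$, no matrix $M_j$ expands. If $\xi>\xi_*$, the letter $\one=(1,\dots,1)$ gives a proximal matrix: $M_\one e=-\mu e$ with $\mu>1$, and $M_\one$ fixes $e^\perp$ pointwise. All other letters have norm at most some $\mu'<\mu$. Hence
\begin{equation}\label{eq:klarge}
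p\mu^s\le k(\xi,s)\le p\mu^s+(1-p)(\mu')^s .
\end{equation}

\subsubsection*{The Tail Index}

The step sizes for which the Lyapunov exponent of $A$ is negative, while some batch expands, form the set
$$U_\lambda=\{\xi>\xi_*:\ e^{\gamma(\xi)}<1+\lambda\xi<\mu(\xi)\}.$$
Let $\xi\in U_\lambda$. The function
\begin{equation}\label{eq:F}
F(\xi,s)=\log k(\xi,s)-s\log(1+\lambda\xi)
\end{equation}
is convex in $s$, negative for small $s$, and tends to infinity by \eqref{eq:klarge}. It has exactly one positive zero, at which its slope is positive. This zero is denoted by $\alpha_\lambda(\xi)$, or by $\alpha(\xi)$.

\begin{lemma}\label{lem:irred}
Assume \eqref{Data}. The matrices $a_ia_i^\top$ generate the Lie algebra of all $d\times d$ matrices. For $\xi\ne0$ and $1\le q<d$, the matrices $\wedge^qM_j(\xi)$ have no common nontrivial invariant subspace.
\end{lemma}

\begin{proof}
Suppose the generated Lie algebra contains $\{uv^\top:u,v\in\mathcal V\}$ for a proper subspace $\mathcal V\ni a_1$, as it does for $\mathcal V=\R a_1$. By \eqref{Data}, some $a_i$ equals $v+z$ with nonzero $v\in\mathcal V$ and $z\in\mathcal V^\perp$. Bracketing the orthogonal projection onto $\mathcal V$ with $a_ia_i^\top$ once and twice gives $vz^\top-zv^\top$ and $vz^\top+zv^\top$. So the algebra contains $vz^\top$, $zv^\top$ and $zz^\top$. Further brackets give $uz^\top$ and $zu^\top$ for all $u\in\mathcal V$. We may thus replace $\mathcal V$ by $\mathcal V+\R z$, and the first claim follows by induction.

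Let $D_q$ be the irreducible representation of this Lie algebra on $\wedge^q\R^d$. Since $a_ia_i^\top$ has rank one, $\wedge^q(\Id-\xi a_ia_i^\top)=\Id-\xi D_q(a_ia_i^\top)$. The letters $(i,\dots,i)$ therefore give the second claim.
\end{proof}

For all but finitely many $\xi$, all $M_j$ are invertible and $1-\xi|a_i|^2\notin\{0,\pm1\}$ for all $i$. The Zariski closure of the generated semigroup then contains every $\exp(ta_ia_i^\top)$, so it is $\mathrm{GL}(d,\R)$. In particular, the irreducible-proximal condition holds. If the affine maps \eqref{eq:AB} have no common fixed point, \cite[Theorem 5.2]{GLP} yields $\P(|R|>t)\sim Ct^{-\alpha_\lambda(\xi)}$ for these $\xi\in U_\lambda$.

\subsubsection*{Geometric Assumptions}

A step size $\xi$ is {\em resonant} if some $M_j(\xi)$ is singular and nonzero. All the numbers $|a_i|^{-2}$ are resonant.

For $1\le q<d$, we call $\xi$ {\em $q$-elliptic} if there is a word $E$ such that the eigenvalues $z_1,\dots,z_d$ of $M_E(\xi)$, in order of decreasing modulus, satisfy
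\begin{equation}\label{Ell}\tag{Ell}
z_{q+1}=\overline{z_q}\notin\R,\qquad |z_i|\ne|z_q|\ \text{ for }i\ne q,q+1 .
\end{equation}
It is {\em elliptic} if it is $q$-elliptic for all such $q$. These are open conditions. They are the usual robust obstruction to invariant cones, cf.\ \cite{BDP}, and in view of \cite{JM} some such condition is to be expected. For $d=2$ it is enough that two samples satisfy
$$\big(2-\xi|a_i|^2-\xi|a_l|^2+\xi^2\sk{a_i,a_l}^2\big)^2<4(1-\xi|a_i|^2)(1-\xi|a_l|^2).$$

\subsubsection*{Preliminaries}

\begin{proposition}\label{prop:gibbs}
Let $s>0$ and suppose that the matrices $M_j$, which may be singular, have no common nontrivial invariant subspace. There is an ergodic shift-invariant probability $\mathfrak m$ on infinite words whose cylinder masses satisfy $c\,\mathfrak m[w]\le(p/k)^{|w|}\norm{M_w}^s\le C\,\mathfrak m[w]$.
\end{proposition}
\begin{proof}[Source] \cite[Proposition 1.2]{FK}. \end{proof}

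\begin{proposition}\label{prop:KL}
Let $\mathcal Q_z$, for $z$ near $z_0$, be operators on the $\eps$-H\"older functions on a compact metric space. Suppose that, uniformly in $z$ and $N$,
\begin{equation}\label{eq:DF}
\norm{\mathcal Q_z^Nf}_\infty\le C\norm f_\infty,\qquad \norm{\mathcal Q_z^Nf}_\eps\le C\theta^N\norm f_\eps+C\norm f_\infty .
\end{equation}
Then the spectrum of $\mathcal Q_z$ consists of finitely many semisimple eigenvalues of modulus one and a compact subset of the open unit disc.

Suppose also that $\sup_{\norm f_\eps\le1}\norm{\mathcal Q_zf-\mathcal Q_{z_0}f}_\infty\to0$ as $z\to z_0$, and that $1$ is the only unimodular eigenvalue of $\mathcal Q_{z_0}$ and is simple. Then there are a small circle around $1$ and a circle of radius less than one around $0$ such that the following holds for $z$ near $z_0$. The first circle encloses one simple eigenvalue of $\mathcal Q_z$, the second encloses the remaining spectrum, and the resolvents are uniformly bounded on both.
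\end{proposition}
\begin{proof}[Source] \cite{ITM} and \cite[Theorem 1 and Corollary 1]{KL}. \end{proof}

\begin{proposition}\label{prop:polar}
Let $u_m$ be subharmonic functions on a domain in $\C$, uniformly bounded above; the constant $-\infty$ is allowed. The upper semicontinuous regularization of $\limsup u_m$ is subharmonic and equals $\limsup u_m$ outside a polar set. Decreasing limits of subharmonic functions are subharmonic. If $u\not\equiv-\infty$ is subharmonic, then $\{u=-\infty\}$ is polar. Polar sets have Hausdorff dimension zero.
\end{proposition}
\begin{proof}[Source] \cite[Chapters 2 and 3]{Ransford}. \end{proof}

\section{Main results}\label{sect:results}

The dimension $d\ge2$ and the batch size $b\ge1$ are arbitrary throughout.

\subsection{The order of smoothness}

\begin{theorem}\label{th:lower}
Assume \eqref{Data} and let $\lambda\ge0$. The set $U_\lambda$ is open. If $\xi_0\in U_\lambda$ and $0<r<\alpha_\lambda(\xi_0)$, then $\alpha_\lambda$ is of class $\Cf^r$ in a neighbourhood of $\xi_0$.
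\end{theorem}

\begin{remark}
In particular, $\alpha$ is $\Cf^1$ where $\alpha>1$, which is the finite-data counterpart of the differentiability in \cite[Theorem 3.8]{DM}. Neither invertibility of $A$ nor any negative moment is required.
\end{remark}

The next theorem shows that the order $\alpha$ is exact.

\begin{theorem}\label{th:sharp}
Assume \eqref{Data}, let $\lambda\ge0$, and let $\xi_0\in U_\lambda$ be resonant and elliptic. For every $\eps>0$ there is an open interval $J\subset U_\lambda\cap(\xi_0-\eps,\xi_0+\eps)$ with the following properties.
\begin{enumerate}
\item For a dense set of $\xi\in J$, we have $\hol(\alpha_\lambda,\xi)<\alpha_\lambda(\xi_0)+\eps$.
\item If $\alpha_\lambda(\xi_0)<1$, then $\alpha_\lambda$ is monotone on no subinterval of $J$.
\end{enumerate}
Consequently,
$$\sup\{r:\ \alpha_\lambda\text{ is of class $\Cf^r$ near }\xi_0\}=\alpha_\lambda(\xi_0).$$
\end{theorem}

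\subsection{Is the tail index smooth between the resonances?}

\begin{theorem}\label{th:nowhere}
Assume \eqref{Data}. There is a set $\Lambda\subset[0,\infty)$ of Hausdorff dimension zero such that, for every $\lambda\in[0,\infty)\setminus\Lambda$, the function $\alpha_\lambda$ is not $\Cf^\infty$ on any open subinterval of $U_\lambda$ which contains a $1$-elliptic step size.
\end{theorem}

\begin{remark}
Unlike the bounds of \cite{ST,BD}, this does not require the entropy to be small compared with the expansion rate. An exceptional set of parameters is natural, because at even integers $s$ the number $k(\xi,s)$ is an eigenvalue of a finite matrix that is polynomial in $\xi$. We do not know whether $\Lambda$ can be taken empty, and in particular whether it can be chosen to avoid $0$. Theorems \ref{th:lower} and \ref{th:sharp} hold for every $\lambda$.
\end{remark}

\subsection{Checking the assumptions: fresh and reused data}

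\begin{lemma}\label{lem:sample}
Let $a_1,a_2,\dots$ be i.i.d.\ with a positive density on $\R^d$, and let $J\subset(0,\infty)$ be a compact interval. Almost surely, for all large $n$, the first $n$ samples satisfy \eqref{Data} after relabelling, and every $\xi\in J$ is elliptic. Moreover, every subinterval of $J$ contains a resonant step size for all large $n$.
\end{lemma}

In the model of \cite{GSZ}, called (Rank1Gauss) in \cite{DM}, one has $\lambda=0$ and every batch consists of fresh standard Gaussian vectors. Denote its tail index by $\alpha^{(\infty)}$.

\begin{theorem}\label{th:gauss}
For fresh standard Gaussian data, the step sizes with negative Lyapunov exponent form a bounded interval $(0,\xi_{\max})$. The tail index $\alpha^{(\infty)}$ is a real analytic bijection of this interval onto $(0,\infty)$, with negative derivative.
\end{theorem}

\begin{corollary}\label{cor:sample}
Let $\alpha^{(n)}$ be the tail index for the first $n$ vectors of an i.i.d.\ standard Gaussian sequence, with $\lambda=0$. Let $J\subset(0,\xi_{\max})$ be a compact interval. Almost surely, $\alpha^{(n)}$ is defined on $J$ for large $n$ and converges uniformly to $\alpha^{(\infty)}$, while
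$$\lim_{n\to\infty}\ \sup\{r:\ \alpha^{(n)}\in\Cf^r(J)\}=\min_J\alpha^{(\infty)} .$$
If this minimum is smaller than one, then for all large $n$ the function $\alpha^{(n)}$ is neither Lipschitz nor monotone on $J$.
\end{corollary}

\section{Regularity: Proof of Theorem \ref{th:lower}}\label{sect:lower}

Both the upper and the lower bounds on the smoothness come from studying
$$Z_N(\xi,s)=\E\,|\sk{e,\Pi_N(\xi)e}|^s .$$

\subsection{Uniform estimates}

For fixed matrices, the spectral gap behind the next proposition is known \cite{GLP,Haut}. We need it uniformly in $\xi$, including at resonances.

\begin{proposition}\label{prop:gap}
Let $\xi_0>\xi_*$ and $s_0>0$. There is an integer $L$ such that the following holds, with uniform constants, for $(\xi,s)$ near $(\xi_0,s_0)$ and $k=k(\xi,s)$.
\begin{enumerate}
\item[(i)] The $M_w$ with $|w|=L$ span all $d\times d$ matrices. We have $k^N\le\E\norm{\Pi_N}^s\le Ck^N$. For unit vectors $x,y$ and $N\ge2L$, we have $\E|\sk{y,\Pi_Nx}|^s\ge ck^N$.
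\item[(ii)] $Z_N=(\omega(\xi,s)+O(\theta^N))k^N$ for a function $\omega$ with $c\le\omega\le C$.
\item[(iii)] $k$ extends to a continuous function of real $\xi$ and complex $s$, which is holomorphic in $s$.
\item[(iv)] If $\rho\le N^{-\max(1,1/s)}$, then $\E\sup_{z\in\C,\,|z-\xi|\le\rho}\norm{\Pi_N(z)}^s\le Ck^N$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1}: By Lemma \ref{lem:irred}, there are words $w_1,\dots,w_d$ such that the vectors $M_{w_i}e$ form a basis at $\xi_0$. As $L\to\infty$, suitable multiples of
$$M_{w_i}M_\one^{L-|w_i|-|w_l|}M_{w_l}^\top$$
tend to $(M_{w_i}e)(M_{w_l}e)^\top$. This gives the spanning property for large $L$, and it persists near $\xi_0$. By compactness,
\begin{equation}\label{eq:QM}
\E\norm{g\Pi_Lg'}^s\ge c\norm g^s\norm{g'}^s\qquad\text{for all matrices }g,g'.
\end{equation}
Iterating \eqref{eq:QM} yields $k^{N+L}\ge c\,\E\norm{\Pi_N}^s$. Applying it at both ends of a product yields the last bound in (i). It follows that $k$ is a locally uniform limit of $(\E\norm{\Pi_N}^s)^{1/N}$, hence continuous.

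\textbf{Step 2}: Fix $0<\eps<\min(1,s_0/2)$. The function
$$\varphi(g)=\norm g^{s-2\eps}\norm{\wedge^2g}^\eps\le\norm g^s$$
is submultiplicative. We claim that at $(\xi_0,s_0)$ we have $\E\varphi(\Pi_N)<k^N$ for some $N$.

Suppose not. Choose a word of length $N$ with probability proportional to $\varphi(M_w)$. By (i), a given word $v$ occurs at a given position with probability at most $C(p/k)^{|v|}\varphi(M_v)$. Averaging over positions and passing to a limit gives a shift-invariant probability $\mathfrak m'$ with the same bound on $\mathfrak m'[v]$. Proposition \ref{prop:gibbs} gives $\mathfrak m'\le C\mathfrak m$, so $\mathfrak m'=\mathfrak m$ by ergodicity. Then $\norm{M_v}^s\le C\varphi(M_v)$ for all $v$. This fails for high powers of the letter $\one$, and the claim is proved.

By continuity and submultiplicativity, $\E\varphi(\Pi_N)\le C(\theta k)^N$ near $(\xi_0,s_0)$.

\textbf{Step 3}: On projective space, with the metric $|x\wedge y|$ for unit representatives, let
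$$P^sf(x)=p\sum_j|M_jx|^sf\big(M_jx/|M_jx|\big).$$
Terms with $M_jx=0$ are omitted. If $|gx|\ge|gy|>0$, the projective distance of $gx$ and $gy$ is at most $\norm{\wedge^2g}\,|x\wedge y|/|gy|^2$. Hence the $\eps$-H\"older seminorm of $x\mapsto|gx|^sf(gx/|gx|)$ is at most
\begin{equation}\label{eq:holder}
\varphi(g)\norm f_\eps+C\norm g^s\norm f_\infty .
\end{equation}
By Steps 1 and 2, $\mathcal Q=P^s/k$ satisfies \eqref{eq:DF}. It depends continuously on $(\xi,s)$ as an operator from H\"older to bounded functions. Since $\mathcal Q^N1\ge c$ for $N\ge2L$, the Ces\`aro limit of $\mathcal Q^N1$ is a positive eigenfunction $f_0$ with eigenvalue $1$.

Let $\mathcal Qf=\zeta f$ with $|\zeta|=1$ and $f\ne0$, and let $|f/f_0|$ be maximal at $x$. The eigenvalue equation writes $\zeta^N(f/f_0)(x)$ as an average of values of $f/f_0$. So $f/f_0$ equals $\zeta^{|w|}(f/f_0)(x)$ in the direction of every nonzero $M_wx$. Choose $w$ with $\sk{e,M_wx}\ne0$. The directions of $M_\one^mM_wx$ tend to $e$, so $\zeta=1$ and $f(e)\ne0$. Thus $1$ is the only unimodular eigenvalue, and it is simple. Proposition \ref{prop:KL} now gives (ii), because $Z_N=(P^s)^Nf(e)$ for $f=|\sk{e,\cdot}|^s$.

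The bound \eqref{eq:holder} also holds for complex $s$, with $\operatorname{Re}s$ in the exponents. So $P^s$ is holomorphic in $s$ and bounded uniformly in $\xi$. In view of the uniform resolvent bounds, its leading eigenvalue is holomorphic and bounded on a disc independent of $\xi$. Continuity in $\xi$ extends from real to complex $s$ by Vitali's theorem. This proves (iii).

\textbf{Step 4}: Expand $\Pi_N(z)=\sum_S(z-\xi)^{|S|}\Pi_{N,S}$, where $S\subset\{1,\dots,N\}$ marks the factors $M_j(\xi)$ replaced by $-H_j$. By (i), $\E\norm{\Pi_{N,S}}^s\le C^{|S|+1}k^N$. For $s\le1$, subadditivity bounds the expectation in (iv) by $C(1+C\rho^s)^Nk^N$. For $s\ge1$, Minkowski's inequality bounds it by $C(1+C\rho)^{Ns}k^N$.
\end{proof}

\subsection{Differentiability of $k$ and $\alpha$}

\begin{lemma}\label{lem:reg}
For $\xi_0>\xi_*$ and $0<r<s_0$, the functions $k$, $\partial_sk$ and $\omega$ are of class $\Cf^r$ near $(\xi_0,s_0)$.
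\end{lemma}

\begin{proof}
Choose $r<r_1<r_2<s_0$ and a small closed rectangle around $(\xi_0,s_0)$ on which $s>r_2$. Let $(\xi_1,s_1)$ lie in it and put $k_1=k(\xi_1,s_1)$. For large $N$, set
$$\rho=(N+1)^{-\max(1,1/r)},\qquad Y=k_1^{N/s_1}+\sup_{|z-\xi_1|\le\rho}\norm{\Pi_N(z)} .$$
Then $\E Y^{s_1}\le Ck_1^N$ and $\rho|\log Y|\le C$. The polynomial $f(t)=\sk{e,\Pi_N(\xi_1+\rho t)e}/Y$ is bounded by one on the unit disc, and
$$Z_N(\xi_1+\rho t,s_1+\rho u)=\E\big[Y^{s_1}\,Y^{\rho u}\,|f(t)|^{s_1+\rho u}\big].$$
The map $(v,s)\mapsto|v|^s$ and all its $s$-derivatives are locally $\Cf^{r_2}$ on $\R\times(r_2,\infty)$. By Cauchy's estimates, $k_1^{-N}Z_N$ and its first two $u$-derivatives are therefore bounded in $\Cf^{r_2}$ as functions of $(t,u)\in[-\frac12,\frac12]^2$. By Proposition \ref{prop:gap}(i), $k_1^{-N}Z_N$ is bounded below at the origin, hence on a smaller square of fixed size. The same statements hold for $Z_{N+1}$.

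It follows that $K_N=Z_{N+1}/Z_N$, $\partial_sK_N$ and $\partial_s^2K_N$ have $\Cf^{r_2}$ norms $O(N^C)$ on the rectangle. On the other hand, $K_N=k+O(\theta^N)$. Interpolation in $s$ shows that $\partial_s(K_{N+1}-K_N)$ is exponentially small, as is $K_{N+1}-K_N$. Interpolation between $\Cf^0$ and $\Cf^{r_2}$ shows that both are exponentially small in $\Cf^{r_1}$. Hence $k,\partial_sk\in\Cf^{r_1}$.

Consequently $N\log(k/k_1)$ is bounded in $\Cf^{r_1}$ as a function of $(t,u)$, and $Z_N/k^N$ has $\Cf^{r_1}$ norm $O(N^C)$ in the original variables. It converges to $\omega$ exponentially fast, so one more interpolation gives $\omega\in\Cf^r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $s_0=\alpha(\xi_0)$. The function $F$ of \eqref{eq:F} is continuous, and $F(\xi_0,\cdot)$ changes sign at $s_0$. So $U_\lambda$ is open and $\alpha$ is continuous. Near $(\xi_0,s_0)$ we have $\partial_sF\ge c$ and $F\in\Cf^r$. If $r\ge1$, we apply the implicit function theorem. If $r<1$, then
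$$c\,|\alpha(\xi)-\alpha(\xi')|\le|F(\xi,\alpha(\xi'))-F(\xi',\alpha(\xi'))|\le C|\xi-\xi'|^r .\qedhere$$
\end{proof}

We record a consequence. Put $D(\xi)=\int_0^1\partial_sF\big(\xi,s_0+u(\alpha(\xi)-s_0)\big)\,du$. Then
\begin{equation}\label{eq:factor}
\log k(\xi,s_0)=s_0\log(1+\lambda\xi)-(\alpha(\xi)-s_0)D(\xi).
\end{equation}
For every $r<s_0$, the function $D$ is $\Cf^r$ near $\xi_0$, since $\partial_sF$ is $\Cf^r$ and is Lipschitz in $s$.

\section{Singularities created by tangencies}\label{sect:sing}

A simple zero of one polynomial $\sk{e,M_w(\xi)e}$ contributes a term $|\xi-\xi_0|^s$ to $Z_N$. In this section we show that such terms cannot cancel and that, if they are frequent enough, they survive in $k$.

\subsection{A one-sided estimate}

Let $s>0$ be different from the even integers. Fix $\sigma,\tau,\vartheta$ with
$$s<\sigma<\tau<s+1,\qquad\sigma<2s,\qquad|\vartheta|\le\tfrac\pi2(1+s-\tau).$$
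For $0<\delta\le1$, define
$$\psi(t)=-\operatorname{sgn}\big(\sin\tfrac{\pi s}2\big)\operatorname{Re}\frac{e^{i\vartheta}}{(1-it)^{1+\tau}},\qquad
\psi_\delta(t)=\frac1\delta\psi\Big(\frac t\delta\Big),\qquad
\Psi_\delta(f)=\int_{-1/2}^{1/2}f\psi_\delta .$$

\begin{lemma}\label{lem:kernel}
\begin{enumerate}
\item[(i)] For $0\le r\le\sigma$, we have $\int|t|^r|\psi_\delta|\le C\delta^r$. For fixed $a>0$, we have $|\int_{-a}^af\psi_\delta|\le C\delta^\sigma\norm f_{\Cf^\sigma[-a,a]}$.
\item[(ii)] The function $\Phi(u)=\int_\R|t-u|^s\psi(t)\,dt$ is continuous and positive on $\R$.
\item[(iii)] If $\tau=(1+s)/2$, both values $\vartheta=\pm\pi\tau/2$ are admissible. For one of them, $\Psi_\delta(f)\le C\delta^\sigma\norm f_\infty$ for all nondecreasing $f$. For the other, the same holds for all nonincreasing $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|\psi(t)|\le C(1+|t|)^{-1-\tau}$. Closing the contour in the upper half-plane shows that $\psi$ annihilates polynomials of degree less than $\tau$. Taylor's formula at $0$ gives (i).

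Split the integral at $u$ and use the beta integral on both half-lines. This gives
$$\int_\R\frac{|t-u|^s\,dt}{(1-it)^{1+\tau}}=\big(i^{s+1}+(-i)^{s+1}\big)\,\mathrm B(s+1,\tau-s)\,(1-iu)^{s-\tau}.$$
The first factor is $-2\sin(\pi s/2)\ne0$. The argument of $e^{i\vartheta}(1-iu)^{s-\tau}$ lies in $(-\frac\pi2,\frac\pi2)$, which proves (ii).

In (iii) we have $s<\tau<1$. The function $-\tau^{-1}\operatorname{Im}\big(e^{i\vartheta}(1-it)^{-\tau}\big)$ is a primitive of $\psi$. It vanishes at infinity and has the sign of $-\vartheta$ everywhere. Extend $f$ by constants outside $[-\frac12,\frac12]$, at a cost of $O(\delta^\sigma\norm f_\infty)$, and integrate by parts.
\end{proof}

\begin{lemma}\label{lem:onesided}
Let $f$ be holomorphic and bounded by one on the unit disc, and real on its real diameter. With constants independent of $f$ and $\delta\in(0,1]$,
\begin{equation}\label{eq:onesided}
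\Psi_\delta(|f|^s)\ge c\,\delta^s|f'(0)|^s\,1_{\{|f(0)|\le\delta|f'(0)|\}}-C\delta^\sigma .
\end{equation}
\end{lemma}

\begin{proof}
The Taylor coefficients of $f$ are bounded by one. Put $\varrho=\max(|f(0)|^{1/2},|f'(0)|,\delta)\le1$. For $\varrho/36\le|t|\le\frac12$ we have $|f(t)|\le Ct^2$, hence $|f(t)|^s\le C|t|^\sigma$. This range contributes $O(\delta^\sigma)$. If $\varrho=\delta$, the remaining range and the main term of \eqref{eq:onesided} are both $O(\delta^{2s})$, and we are done.

Otherwise let $g(u)=f(\varrho u)/\varrho^2$ and $\delta'=\delta/\varrho$. The coefficients of $g$ are bounded by one, and $\max(|g(0)|,|g'(0)|)=1$. In particular, $|g'(u)-g'(0)|\le\frac12$ for $|u|\le\frac16$. The remaining integral is
$$\varrho^{2s}\int_{-1/36}^{1/36}|g|^s\psi_{\delta'} .$$
An error $O((\delta')^\sigma)$ in this integral is admissible, because $\varrho^{2s-\sigma}\le1$. The condition in the indicator becomes $|g(0)|\le\delta'|g'(0)|$.

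\noindent\textbf{Case $|g(0)|\ge\frac1{12}$}: Here $|g|\ge\frac1{24}$ on the range of integration, so the integral is $O((\delta')^\sigma)$ by Lemma \ref{lem:kernel}(i). The indicator vanishes unless $\delta'\ge\frac1{12}$, and then the main term is absorbed by the error.

\noindent\textbf{Case $|g(0)|<\frac1{12}$}: Now $|g'(0)|=1$, so $\varrho=|f'(0)|$ and $g$ has a real zero $u_0$ with $|u_0|\le2|g(0)|$. Write $g(u)=(u-u_0)\tilde g(u)$. On $[-\frac16,\frac16]$, the function $\tilde g$ has bounded derivatives and $|\tilde g|\ge\frac12$. The difference
$$|g(u)|^s-|\tilde g(u_0)|^s|u-u_0|^s$$
is $|u-u_0|^s(u-u_0)$ times a function with bounded derivatives. It is bounded in $\Cf^\sigma$, since $\sigma<s+1$. Therefore the integral equals
$$|\tilde g(u_0)|^s(\delta')^s\,\Phi(u_0/\delta')+O((\delta')^\sigma).$$
The first term is always positive. If the indicator equals one, then $|u_0/\delta'|\le2$, and this term is at least $c(\delta')^s$. Finally, $\varrho^{2s}(\delta')^s=\delta^s|f'(0)|^s$.
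\end{proof}

\subsection{From a tangency to a singularity of $\alpha$}

Let $W$ be a word such that $M_W(\xi_0)$ is proximal. Near $\xi_0$, its leading eigenvalue $z(\xi)$ is analytic, with spectral projection $x(\xi)y(\xi)^\top$ for analytic vectors $x,y$. We call $\xi_0$ a {\em tangency of $W$} if, for some word $V$, the function $T(\xi)=\sk{y(\xi),M_V(\xi)x(\xi)}$ has a simple zero at $\xi_0$.

\begin{proposition}\label{prop:key}
Let $\xi_0\in U_\lambda$ be a tangency of $W$, and suppose that $s=\alpha_\lambda(\xi_0)$ is not an even integer. Put $k_0=k(\xi_0,s)$ and $\kappa=\max(1,1/s)$, and let $\ell_1,\ell_2$ refer to $M_W(\xi_0)$. Suppose that $\beta,\sigma>0$ satisfy
\begin{equation}\label{eq:cheap}
(p/k_0)^{|W|}\ell_1^s>(\ell_2/\ell_1)^\beta
\end{equation}
and
\begin{equation}\label{eq:sigma}
s<\sigma(1-2\kappa\beta),\qquad\sigma<s+\min(s,1).
\end{equation}
Then $\hol(\alpha_\lambda,\xi_0)\le\sigma$. If also $\sigma<(1+s)/2$, then $\alpha_\lambda$ is monotone in no neighbourhood of $\xi_0$.
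\end{proposition}

\begin{proof}
Choose $\nu>2\beta$ and then $r>0$ such that
\begin{equation}\label{eq:exponents}
s+2\beta-\nu<r<s<\sigma(1-\kappa\nu),\qquad r+\min(r,1)>\sigma .
\end{equation}
Let $\delta\to0$, $N=\lceil\delta^{-\nu}\rceil$ and $\rho=N^{-\kappa}$. Then $(\delta/\rho)^\sigma=O(\delta^s)$; in particular $\delta/\rho\to0$. We shall estimate $\Psi_{\delta/\rho}(\mathcal Z)$ from both sides, where
$$\mathcal Z(u)=k_0^{-N}Z_N(\xi_0+\rho u,s).$$
For a word $w$, write $Y_w=\sup_{|\zeta-\xi_0|\le\rho}\norm{M_w(\zeta)}$.

\textbf{Step 1}: We construct a word whose matrix nearly vanishes at $\xi_0$. Choose $\theta_0\in(\ell_2/\ell_1,1)$ such that
\begin{equation}\label{eq:weight}
\theta_0^\beta\le(p/k_0)^{|W|}\ell_1^s\le1 .
\end{equation}
The first inequality is possible by \eqref{eq:cheap}. The second follows from the definition of $k_0$ by considering powers of $W$. Let $m$ be the least integer with $\theta_0^m\le\delta/\log(1/\delta)$, and set $G=W^mVW^m$. In a fixed complex neighbourhood of $\xi_0$,
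$$M_G=z^{2m}\big(Txy^\top+O(\theta_0^m)\big).$$
By Cauchy's estimate, at $\xi_0$ we obtain
\begin{equation}\label{eq:G}
\norm{M_G}\le C\ell_1^{2m}\theta_0^m,\qquad M_G'=z^{2m}\big(T'xy^\top+O(m\theta_0^m)\big).
\end{equation}

\textbf{Step 2}: Let $f(\xi)=\sk{e,\Pi_N(\xi)e}$. We claim that, at $\xi_0$,
\begin{equation}\label{eq:signal}
\E\big[|f'|^s\,1_{\{|f|\le\delta|f'|\}}\big]\ge\delta^{2\beta-\nu+o(1)}k_0^N .
\end{equation}
Fix a small $c_0>0$. Call a word $v$ {\em left good} if $|\sk{e,M_vx}|\ge c_0Y_v$ and $G$ is not a subword of $v$. Call $w$ {\em right good} if $|\sk{y,M_we}|\ge c_0Y_w$.

For $2L\le i\le N$, the sum of $p^i|\sk{e,M_vx}|^s$ over all words of length $i$ is at least $ck_0^i$, by Proposition \ref{prop:gap}(i). The words violating the first requirement contribute at most $Cc_0^sk_0^i$, by part (iv). By part (i), \eqref{eq:weight} and \eqref{eq:G}, those containing $G$ contribute at most
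$$CNk_0^i(p/k_0)^{|G|}\norm{M_G}^s\le CN\delta^sk_0^i\le C(\delta/\rho)^sk_0^i=o(k_0^i).$$
If $c_0$ is small enough, the left good words therefore contribute at least $ck_0^i$. The same holds for the right good words, with $|\sk{y,M_we}|^s$.

Suppose that the random word is $vGw$, with $v$ left good and $w$ right good. From $\norm{M_v'}\le Y_v/\rho$, the same bound for $w$, and \eqref{eq:G}, we get
$$|f|\le C\ell_1^{2m}\theta_0^mY_vY_w,\qquad
f'=z^{2m}\big(T'\sk{e,M_vx}\sk{y,M_we}+o(1)Y_vY_w\big).$$
Hence, for small $\delta$,
$$|f|\le\delta|f'|\qquad\text{and}\qquad|f'|\ge c\,\ell_1^{2m}|\sk{e,M_vx}\sk{y,M_we}|.$$
Let $|v|$ run through the multiples of $|G|$ in $[N/4,N/2]$. There are at least $cN/m$ of them. The corresponding events are disjoint, since a left good word does not contain $G$. So the left-hand side of \eqref{eq:signal} is at least
$$c\,\frac Nm\,(p/k_0)^{|G|}\ell_1^{2ms}k_0^N\ge c\,\frac Nm\,\theta_0^{2\beta m}k_0^N,$$
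which proves the claim.

Now apply Lemma \ref{lem:onesided}, at scale $\delta/\rho$, to $u\mapsto\sk{e,M_w(\xi_0+\rho u)e}/Y_w$ for each word $w$ of length $N$. Multiply by $Y_w^s$ and average. By \eqref{eq:signal} and Proposition \ref{prop:gap}(iv), every admissible kernel $\psi$ satisfies
\begin{equation}\label{eq:below}
\Psi_{\delta/\rho}(\mathcal Z)\ge\delta^{s+2\beta-\nu+o(1)}-C\delta^s .
\end{equation}

\textbf{Step 3}: Suppose that either (a) $\hol(\alpha,\xi_0)>\sigma$, or (b) $\sigma<(1+s)/2$ and $\alpha$ is monotone near $\xi_0$. In case (b) we have $r<s<\sigma<1$.

By Theorem \ref{th:lower}, $\alpha(\xi_0+t)-s=O(|t|^{\min(r,1)})$. In \eqref{eq:factor}, replace $D$ by its Taylor polynomial of degree $\lfloor r\rfloor$. By \eqref{eq:exponents}, the resulting error is $O(|t|^\sigma)$. Thus
$$\log\frac{k(\xi_0+t,s)}{k_0}=Q(t)+O(|t|^\sigma),\qquad Q(0)=0,$$
where $Q$ is a polynomial in case (a) and a monotone function in case (b).

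Let $\omega_0(t)$ be the Taylor polynomial of $\omega(\xi_0+t,s)$ of degree $\lfloor r\rfloor$. We have $N\rho^\sigma\le1$. Also $(k(\xi_0+\rho u,s)/k_0)^N$ is bounded for $|u|\le\frac12$, by Proposition \ref{prop:gap}(i) and (iv). Part (ii) and Lemma \ref{lem:reg} give
$$\mathcal Z(u)=\omega_0(\rho u)\,e^{NQ(\rho u)}+O\big(|u|^\sigma+\rho^r|u|^r+\theta^N\big).$$
In case (a), the first term has bounded derivatives of every order, as $N\rho\le1$. In case (b), it is bounded and monotone, and we choose the kernel according to Lemma \ref{lem:kernel}(iii). In both cases, Lemma \ref{lem:kernel} yields
$$\Psi_{\delta/\rho}(\mathcal Z)\le C\big((\delta/\rho)^\sigma+\delta^r+\theta^N\big)=O(\delta^r).$$
By \eqref{eq:exponents}, this contradicts \eqref{eq:below}.
\end{proof}

\section{Finding tangencies: Proofs of Theorems \ref{th:sharp} and \ref{th:nowhere}}\label{sect:find}

\subsection{Ellipticity gives simple zeros}

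\begin{lemma}\label{lem:zeros}
Let $J\subset(0,\infty)$ be an open interval containing a $q$-elliptic step size, and let $x,y:J\to\wedge^q\R^d\setminus\{0\}$ be analytic. There is a word $V$ such that $\sk{y,(\wedge^qM_V)x}$ has a simple zero in $J$.
\end{lemma}

\begin{proof}
Shrink $J$ so that one word $E$ satisfies \eqref{Ell} throughout. Then $\wedge^qM_E$ has exactly two eigenvalues of maximal modulus. They are $\zeta=z_1\cdots z_q$ and $\bar\zeta$, and they are simple and analytic in $\xi$.

The ratio $\zeta/\bar\zeta=z_q/z_{q+1}$ is not constant. Indeed, if it were equal to a constant $\zeta_0\ne1$, then the polynomial $\det(M_E\otimes\Id-\zeta_0\,\Id\otimes M_E)$ would vanish identically in $\xi$. But $M_E(0)=\Id$. So we may assume that $\zeta=|\zeta|e^{i\phi}$ with $\phi'\ne0$ on $J$.

Let $\pi$ be the complex rank-one spectral projection of $\zeta$. By Lemma \ref{lem:irred}, there are words $V_1,V_2$ such that $y^\top(\wedge^qM_{V_1})\pi$ and $\pi(\wedge^qM_{V_2})x$ are nonzero at some point of $J$. Their product $g$ is then nonzero on a compact subinterval. For $V=V_1E^mV_2$, on this subinterval,
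$$|\zeta|^{-m}\sk{y,(\wedge^qM_V)x}=2\operatorname{Re}\big(ge^{im\phi}\big)+o(1)\qquad\text{in }\Cf^1,\ \text{ as }m\to\infty .$$
For large $m$ this function changes sign, and its derivative has modulus at least $cm$ at each zero.
\end{proof}

\subsection{Lowering the rank: Proof of Theorem \ref{th:sharp}}

For $K>1$, we say that a nonempty word $W$ has a {\em $(q,K)$-gap} at $\xi$ if, for some number $S\ge|W|$,
$$\ell_1(M_W(\xi))>e^{-S}\qquad\text{and}\qquad\ell_{q+1}(M_W(\xi))<e^{-KS}.$$
Thus $M_W$ is very close to having rank at most $q$, compared with its probability and its size. This is an open condition on $\xi$, which allows us to lower the rank repeatedly with a single parameter.

\begin{lemma}\label{lem:cascade}
Let $J_0\subset(\xi_*,\infty)$ be a bounded open interval of elliptic step sizes which contains a resonance. For every $K>1$, some word has a $(1,K)$-gap at some point of $J_0$.
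\end{lemma}

\begin{proof}
We prove the existence of $(q,K)$-gaps for all $K$ by downward induction on $q$. For $q=d-1$, take the letter whose matrix is singular and nonzero; being symmetric, it has $\ell_1>0$.

Assume the statement for some $q\ge2$, and let $K>1$. Choose $C_0\ge0$ with $\norm{M_j}\le e^{C_0}$ on $J_0$, and put $K'=2dC_0+3dK(K+1)$. Some word $W$ has a $(q,K')$-gap, with the same $S$, on an open interval $J\subset J_0$. If $\ell_q(M_W)<e^{-KS}$ somewhere in $J$, we have a $(q-1,K)$-gap. So assume $\ell_q(M_W)\ge e^{-KS}$ on $J$.

The spectral projection $\pi$ belonging to the first $q$ eigenvalues of $M_W$ is analytic on $J$. Locally $\wedge^q\pi=xy^\top$ with analytic $x,y$. By Lemma \ref{lem:zeros}, there is a word $V$ such that
$$\operatorname{tr}\wedge^q(\pi M_V\pi)=\sk{y,(\wedge^qM_V)x}$$
has a simple zero $\xi_1\in J$. At $\xi_1$, the matrix $\pi M_V\pi$ has rank less than $q$. It is nonzero, since otherwise the zero would have order at least $q\ge2$.

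We now work at $\xi_1$, with constants independent of $m$. Let $g=M_W^mM_VM_W^m$ and $g_0=\pi g\pi$. The inverse of $M_W$ on the range of $\pi$ has spectral radius at most $e^{KS}$, and $\norm{M_W^m(\Id-\pi)}\le Ce^{-K'Sm}$. Therefore
$$\norm g\ge c\norm{g_0}\ge c\,e^{-2(K+1)Sm},\qquad\norm{g-g_0}\le Ce^{(C_0-K')Sm}.$$
Since $g_0$ has rank less than $q$,
$$\norm{\wedge^qg}\le\norm g^{q-1}\norm{g-g_0}\le Ce^{-3dK(K+1)Sm}.$$
The words of length $L$ span all matrices, so one of them, $V'$, satisfies $|\operatorname{tr}(gM_{V'})|\ge c\norm g$. For the word $W'=W^mVW^mV'$ we obtain
$$\ell_1(M_{W'})\ge c\,e^{-2(K+1)Sm},\qquad\ell_q(M_{W'})^q\le C\norm{\wedge^qg}.$$
As $q<d$, for large $m$ this is a $(q-1,K)$-gap, with $3(K+1)Sm$ in place of $S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
\textbf{Step 1}: The function $\alpha$ takes each even value $2l$ only finitely often. To see this, let $\mathcal M=p\sum_jM_j^{\otimes2l}$. This matrix is symmetric, and $Z_N(\xi,2l)=\sk{e^{\otimes2l},\mathcal M^Ne^{\otimes2l}}$. By Proposition \ref{prop:gap}(ii), $k(\xi,2l)$ is an eigenvalue of $\mathcal M$. So $\alpha(\xi)=2l$ implies
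$$\det\big(\mathcal M(\xi)-(1+\lambda\xi)^{2l}\Id\big)=0 .$$
This polynomial does not vanish for small $\xi>0$. Indeed, in the order of quadratic forms we then have $0\le M_j\le\Id$, and hence $\mathcal M\le p\sum_jM_j\otimes\Id<\Id$, because the samples span $\R^d$.

\textbf{Step 2}: Let $s_0=\alpha(\xi_0)$. Choose $\sigma$ with $s_0<\sigma<s_0+\min(\eps,s_0,1)$. If $s_0<1$, require also $\sigma<(1+s_0)/2$. Choose $\beta>0$ so small that \eqref{eq:sigma} holds for $s=s_0$. These strict inequalities persist for $s=\alpha(\xi)$ when $\xi$ lies in a small open interval $J_0\subset U_\lambda\cap(\xi_0-\eps,\xi_0+\eps)$ around $\xi_0$. We may assume that all points of $J_0$ are elliptic and that $s+|\log(k(\xi,s)/p)|\le C_1$ there.

Apply Lemma \ref{lem:cascade} with $K=1+C_1/\beta$. We obtain a word $W$ with a $(1,K)$-gap on an open interval $J\subset J_0$. On $J$, the matrix $M_W$ is proximal and
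$$(p/k)^{|W|}\ell_1^s\ge e^{-C_1S}=e^{-(K-1)\beta S}>(\ell_2/\ell_1)^\beta .$$
By Lemma \ref{lem:zeros}, the tangencies of $W$ are dense in $J$. By Step 1, Proposition \ref{prop:key} applies at all but finitely many of them. This proves both assertions. The final formula follows from the first assertion and Theorem \ref{th:lower}.
\end{proof}

\subsection{Varying the weight decay: Proof of Theorem \ref{th:nowhere}}

The location of a tangency does not depend on $\lambda$, whereas $\alpha_\lambda$ is analytic in $\lambda$. We use potential theory to pass from one singular parameter to nearly all of them, as is done for divergent normal forms in \cite{PM}.

\begin{proof}[Proof of Theorem \ref{th:nowhere}]
Let $\mathcal T\subset(\xi_*,\infty)$ be the set of tangencies of the letter $\one$. These are the simple zeros of the polynomials $\sk{e,M_Ve}$, so $\mathcal T$ is countable. By Lemma \ref{lem:zeros}, it meets every open interval in $(\xi_*,\infty)$ containing a $1$-elliptic step size. Fix $\xi_0\in\mathcal T$ and consider the open interval $I=\{\lambda>0:\xi_0\in U_\lambda\}$. It suffices to prove that $\hol(\alpha_\lambda,\xi_0)<\infty$ for all $\lambda\in I$ outside a set of dimension zero. We then take for $\Lambda$ the union of these sets and $\{0\}$.

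\textbf{Step 1}: There is at least one such parameter. Let $s$ be a large odd integer, and define $\lambda_1$ by $1+\lambda_1\xi_0=k(\xi_0,s)^{1/s}$. By \eqref{eq:klarge}, this number is smaller than $\mu=\mu(\xi_0)$ and tends to $\mu$ as $s\to\infty$. As $\mu>\max(1,e^{\gamma(\xi_0)})$, for large $s$ we have $\lambda_1\in I$ and $\alpha_{\lambda_1}(\xi_0)=s$.

Take $W=\one$, $\beta=1/(8s)$ and $\sigma=s+\frac12$. Then \eqref{eq:sigma} holds. Also $\ell_1=\mu$ and $\ell_2=1$, and for large $s$,
$$\frac{p\mu^s}{k(\xi_0,s)}\ge\frac1{1+p^{-1}(\mu'/\mu)^s}>\mu^{-\beta}.$$
Proposition \ref{prop:key} gives $\hol(\alpha_{\lambda_1},\xi_0)\le s+\frac12$.

\textbf{Step 2}: Let $I'\subset I$ be a compact interval containing $\lambda_1$. We apply Proposition \ref{prop:gap}(iii) and Rouch\'e's theorem to the simple zero of $F$. They give a connected complex neighbourhood $\Omega$ of $I'$ and a neighbourhood $J$ of $\xi_0$ such that $\alpha_\lambda(\xi)$ extends to a bounded continuous function on $J\times\Omega$, holomorphic in $\lambda$. For $l\ge0$ and large $m$, put
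$$u_{m,l}(\lambda)=\frac1m\log\ \inf_{\deg Q\le l}\ \sup_{|t|\le e^{-m}}|\alpha_\lambda(\xi_0+t)-Q(t)|,$$
where $Q$ runs through complex polynomials. The infimum is the norm of a holomorphic function of $\lambda$ with values in a quotient Banach space. Hence the $u_{m,l}$ are subharmonic on $\Omega$, and they are uniformly bounded above. Moreover,
\begin{equation}\label{eq:holchar}
-\hol(\alpha_\lambda,\xi_0)=\inf_l\ \limsup_{m\to\infty}u_{m,l}(\lambda).
\end{equation}
One inequality is immediate. For the other, suppose that polynomials $Q_m$ of degree at most $l$ achieve errors $O(e^{-m\sigma})$, with $\sigma$ not an integer. The coefficient of $t^i$ in $Q_{m+1}-Q_m$ is then $O(e^{m(i-\sigma)})$. So the coefficients of $Q_m$ converge at this rate for $i<\sigma$, and they are of this size for $i>\sigma$. The limits for $i<\sigma$ define one polynomial with error $O(|t|^\sigma)$.

\textbf{Step 3}: Let $u_l$ be the upper semicontinuous regularization of $\limsup_mu_{m,l}$. By Proposition \ref{prop:polar}, these functions decrease to a subharmonic function $u$. By \eqref{eq:holchar}, $u(\lambda)\ge-\hol(\alpha_\lambda,\xi_0)$ everywhere, with equality outside a countable union of polar sets. Step 1 gives $u(\lambda_1)>-\infty$. Hence $\{u=-\infty\}$ is polar, and $\hol(\alpha_\lambda,\xi_0)$ is finite outside a set of dimension zero. Exhausting $I$ by intervals $I'$ completes the proof.
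\end{proof}

\section{Specific models}\label{sect:models}

\subsection{Random data sets}

\begin{proof}[Proof of Lemma \ref{lem:sample}]
Almost surely, any $d$ samples are linearly independent, no two are orthogonal, and their norms are distinct. This gives \eqref{Data}. Also, the sequence $(a_i)$ is almost surely dense in $\R^d$, so the numbers $|a_i|^{-2}$ are dense in $(0,\infty)$.

Fix $\xi>0$. The matrices $\Id-\xi aa^\top$ with $a\in\R^d$ include all orthogonal reflections and all matrices $\operatorname{diag}(t,1,\dots,1)$ with $t\le1$. By the singular value decomposition, every real matrix is a product of such matrices. So finitely many vectors $a$ produce words satisfying \eqref{Ell} for all $q$. This persists under small changes of $\xi$ and of the vectors. We cover $J$ by finitely many such neighbourhoods and use the density of $(a_i)$, together with the letters $(i,\dots,i)$.
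\end{proof}

\subsection{The Gaussian model}

The following proof is a monotone likelihood ratio argument, cf.\ \cite{Karlin}.

\begin{proof}[Proof of Theorem \ref{th:gauss}]
Let $H$ be the average of $aa^\top$ over a fresh batch, and let $x$ be a unit vector. By rotation invariance \cite[Theorem 3.6]{DM}, the moment growth rate is $h(\xi,s)=\E|(\Id-\xi H)x|^s$, and the Lyapunov exponent is $\E\log|(\Id-\xi H)x|$.

Let $S_1$ be the sum of $\sk{a,x}^2$ over the batch. Conditionally on these scalar products, $bHx=S_1x+\sqrt{S_1}\,g$, where $g$ is standard Gaussian in $x^\perp$. Thus $S_1$ and $S_2=|g|^2$ are independent $\chi^2$ variables with $b$ and $d-1$ degrees of freedom. We get
$$|(\Id-\xi H)x|^2=1+\Theta\,T(T-2),\qquad\Theta=\frac{S_1}{S_1+S_2},\qquad T=\frac\xi b(S_1+S_2).$$
The beta variable $\Theta$ is independent of $T$. The density of $T$ is a constant multiple of $\xi^{-m}t^{m-1}e^{-bt/(2\xi)}$, where $m=(b+d-1)/2$. Put
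$$\phi_s(t)=\E(1+\Theta t(t-2))^{s/2}-1\quad(s>0),\qquad\phi_0(t)=\tfrac12\E\log(1+\Theta t(t-2)).$$
For $t>0$, all these functions have the sign of $t-2$. Differentiating the density, we find that at every zero of $\xi\mapsto\E\phi_s(T)$,
\begin{equation}\label{eq:MLR}
\frac{\partial}{\partial\xi}\E\phi_s(T)=\E\Big[\phi_s(T)\Big(\frac{bT}{2\xi^2}-\frac m\xi\Big)\Big]=\frac b{2\xi^2}\,\E\big[\phi_s(T)(T-2)\big]>0 .
\end{equation}
So there is at most one zero. The function is positive for large $\xi$. It is negative for small $\xi$, by $\partial_\xi h(0,s)=-s$ if $s\ge2$, and by Jensen's inequality for smaller $s$. Hence there is exactly one zero for each $s\ge0$.

For $s=0$, this identifies the stable set as an interval $(0,\xi_{\max})$. For $\xi$ in this interval, the convex function $h(\xi,\cdot)$ crosses the level one at a unique positive point, with positive slope. The formula for the density shows that $h$ is real analytic on $(0,\infty)^2$. By \eqref{eq:MLR} and the implicit function theorem, $\alpha^{(\infty)}$ is analytic with negative derivative. Every $s>0$ is a value, since $\E\phi_s(T)$ has a zero.
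\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sample}]
For the first $n$ samples, conditioning successively on the factors of $\Pi_N$ gives
$$\min_{|x|=1}\ p\sum_j|M_jx|^s\le k(\xi,s)\le\max_{|x|=1}\ p\sum_j|M_jx|^s .$$
Almost surely, the empirical measure converges to the Gaussian law, weakly and with all moments. So both bounds converge to $h(\xi,s)$, locally uniformly in $(\xi,s)$. It follows that $J\subset U_0$ for large $n$ and that $\alpha^{(n)}\to\alpha^{(\infty)}$ uniformly on $J$.

By Theorem \ref{th:lower}, the supremum in the corollary is at least $\min_J\alpha^{(n)}$. By Lemma \ref{lem:sample}, for large $n$ there are elliptic resonances $\xi_n$ in the interior of $J$ which converge to its right endpoint. By Theorem \ref{th:sharp}, the supremum is at most $\alpha^{(n)}(\xi_n)$, which tends to $\min_J\alpha^{(\infty)}$. If this limit is smaller than one, Theorem \ref{th:sharp} at $\xi_n$ also gives the last assertion.
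\end{proof}

\end{document}
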